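\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title[Maximal inequalities and signal to noise ratio]{Maximal inequalities for conditional expectations with respect to the signal to noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small On the classical Wiener space $(W,H,\mu)$ consider the observations $U_\la=w+\la x$, where the signal $x$ is a random continuous path independent of the noise $w$, and the same noise is used for every $\la$. We determine the countable sets $\La\subset(0,\infty)$ on which the estimators $E[F(x)|U_\la]$ satisfy Doob's inequality with a constant independent of the signal: they are the sets for which the dyadic splitting number $s$ of $\log\La$ is finite. The best weak type constant lies between $c(1+s)/\log(2+s)$ and $32(1+s)$, and its supremum over the sets of $N$ ratios has exact order $\log N$. The lower bounds come from signals with finitely many values in $H$. The condition $s<\infty$ is also equivalent to the almost sure convergence of the estimators, for all signals, along the monotone sequences of $\La$. Finally, for bounded $F$, the estimators have a modification continuous in $\la$ when the signal has finite mean energy, and this can fail on every interval when its derivative is only bounded in $L^q[0,1]$ for each $q<2$.}

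\tableofcontents

\section{\bf Introduction}

\noindent
A signal $x$ is observed through the channel $U_\la=w+\la x$, where $w$ is a Brownian path and the parameter $\la$ measures the signal to noise ratio. Much is known about the dependence on $\la$ of averaged quantities, such as the quadratic error and the mutual information, cf. \cite{GSV,GWSV,HS,Z}, and \cite{DK} for more general perturbations of the channel. \"Ust\"unel \cite{U} studied the dependence on $\la$ of the estimator itself, as a random variable. For bounded adapted perturbations of identity, under Sobolev and integrability hypotheses, Theorem 4 of \cite{U} states that $\la\to E[F|U_\la]$ is continuous almost surely and in $L^p$. Section 6 of that paper adds a message independent of the noise.

We ask how far such a pathwise statement can be improved. Can it be made uniform in the signal, in the form of a maximal inequality? For which signals does it survive? We treat the basic case where $x$ is independent of $w$ and $F$ is a function of $x$, and we write $\hat F(\la)=E[F(x)|U_\la]$. The resolvent which governs the results of \cite{U} is then the identity, so it plays no part in the obstructions that we find.

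There is a reason to expect a maximal inequality. If the noise is suitably renewed as $\la$ grows, the estimators form a martingale. This is the incremental channel of \cite{GSV}; cf. \cite{VW} for pointwise identities in that setting. In \cite{U}, and here, the noise is kept fixed. The law of each $\hat F(\la)$ is the same in the two models, but the sigma algebras $\sigma(U_\la)$ are not ordered.

For a countable set $\La$ of ratios, let $D_1(\La)$ be the best constant such that
$$
\PP\Big(\sup_{\la\in\La}|\hat F(\la)|>r\Big)\le \frac{D_1(\La)}{r}\,E|F|
$$
for all signals, all integrable $F$ and all $r>0$. For $N$ ratios the union bound gives $D_1\le N$, while the martingale model has constant one. We prove that
\begin{equation}
\label{main}
c\,\frac{1+s(\La)}{\log(2+s(\La))}\le D_1(\La)\le 32\,(1+s(\La))\,,
\end{equation}
where $s(\La)$ is the height of the largest binary tree of dyadic intervals, of length at most one, which meet $\log\La$. In the worst case the logarithm can be removed:
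$$
\sup_{\#\La=N}D_1(\La)\asymp\log N\qquad(N\ge2).
$$
For each fixed $1<p<\infty$ the corresponding $L^p$ constant has order $(\log N)^{1/p}$. We do not know whether the logarithm in (\ref{main}) can be removed for every $\La$. The lower bounds use signals with finitely many values in the Cameron--Martin space, for which $\la\to\hat F(\la)$ is real analytic. Thus no qualitative smoothness hypothesis restores Doob's inequality, even on a short interval of ratios.

The quantity $s(\La)$ is the splitting number, which Bateman \cite{Ba} introduced for the directional maximal operators in the plane, after the positive results of \cite{NSW,SS} on lacunary sets. We borrow from him the induction on this number and the pruning of trees. The idea of comparing the projection of a space-time set with its hitting probability comes from parabolic potential theory, cf. \cite{KW}. No theorem of these papers is used. The main work is to realize a bad configuration by actual conditional expectations. It rests on two decoding problems, at two different ratios, such that with high probability exactly one of them is solvable for a given value of the noise. The tools for this are classical: random codebooks as in \cite{HV}, matching of moments as in \cite{WV}, and local asymptotic normality \cite{LC}.

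Section \ref{S-Bas} contains the upper bounds. The signals are constructed in Section \ref{S-Con}, and the lower bounds are deduced in Section \ref{S-Max}. In Section \ref{S-Reg} we return to the almost sure regularity. We show that $s(\La)<\infty$ is necessary and sufficient for the almost sure convergence, for all continuous signals, along the monotone sequences of $\La$. For instance it always holds along $1+2^{-n}$, and it may fail along $1+1/n$. We also show that $\hat F$ has a continuous modification if $E[(1+|F|)(1+\|\dot x\|_{L^2}^2)]<\infty$, and that here $L^2$ cannot be replaced by any $L^q$ with $q<2$.

\section{\bf Preliminaries and notation}
\label{S-Pr}

\noindent
We take $W=C_0([0,1],\R)$, with the Wiener measure $\mu$ and the Cameron--Martin space $H$, normed by $|z|_H=\|\dot z\|_{L^2}$. The Wiener integral of $z\in H$ is $\delta z$, and $\rho(\delta z)=\exp(\delta z-\frac12|z|_H^2)$. A {\em signal} is a $W$-valued random variable $x$, with law $\nu$, independent of $w$. For $F\in L^1(\nu)$ we set
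$$
U_\la=w+\la x\,,\qquad \hat F(\la)=E[F(x)|U_\la]\,.
$$
The letter $\La$ denotes a nonempty countable subset of $(0,\infty)$. Besides $D_1(\La)$, we define $D_p(\La)$, for $1<p<\infty$, as the best constant such that
$$
\Big\|\sup_{\la\in\La}|\hat F(\la)|\Big\|_p\le D_p(\La)\|F\|_p
$$
for all signals and all $F\in L^p(\nu)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{definition}
The dyadic intervals are the sets $[k2^{-j},(k+1)2^{-j})$, with integers $k$ and $j\ge0$. Given $T\subset\R$, a dyadic interval has {\em rank} at least $0$ if it meets $T$. It has rank at least $r+1$ if it contains two disjoint dyadic intervals of rank at least $r$. The {\em splitting number} of $T$ is the supremum of the ranks. We write $s(\La)$ for the splitting number of $\log\La$.
\end{definition}

\noindent
Clearly $s(\La)$ increases with $\La$, and $2^{s(\La)}\le\#\La$. It is finite for a geometric progression. It is at most $2$ for $\{1+2^{-n},n\ge1\}$, since a dyadic interval which does not contain $0$ then contains at most two points of $\log\La$. On the other hand, if $T$ meets all the $2^r$ equal parts of a dyadic interval, that interval has rank at least $r$. Hence $s=\infty$ for $\{1+1/n,n\ge1\}$, and $s=\log_2N+O(1)$ for $N$ equally spaced points spanning $[1,2]$.

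Let $P_t=e^{-t\calL}$ be the Ornstein--Uhlenbeck semigroup, and let $(w_t,t\in\R)$ be the associated stationary, reversible, $W$-valued Gaussian Markov process. The correlation of $w_t$ and $w_{t'}$ is $e^{-|t-t'|}$. The spectral theorem gives
\begin{equation}
\label{spec}
\|P_tf-Ef\|_2\le e^{-t}\|f\|_2\,,\qquad \|\calL P_tf\|_2\le\frac{\|f\|_2}{et}\,.
\end{equation}
We use two known theorems. The first one (cf. \cite{Ro,St}) follows from Doob's inequalities and the identity $P_tf(w_0)=E\big[E[f(w_0)|w_u,u\ge t/2]\,\big|\,w_0\big]$.

\begin{theorem}
\label{rota}
Let $f^*=\sup_t|P_tf|$, where $t$ runs in a countable subset of $[0,\infty)$. Then
$$
\|f^*\|_2\le2\|f\|_2\,,\qquad E[f^*]\le2\big(1+E[|f|\log^+|f|]\big)\,.
$$
In particular $P_{t_n}f\to f$ almost surely if $f\in L^2(\mu)$ and $t_n\to0$.
\end{theorem}

\noindent
The second one is the Berry--Esseen theorem, cf. \cite{Be}.

\begin{theorem}
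\label{BE}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered random vectors in $\R$ or $\R^2$ with identity covariance. On convex sets, the law of $n^{-1/2}\sum\zeta_j$ differs from the standard Gaussian law by at most $Cn^{-1/2}E|\zeta_1|^3$.
\end{theorem}

\section{\bf Basic results}
\label{S-Bas}

\noindent
We begin by comparing the fixed noise with the renewed one.

\begin{theorem}
\label{comp}
Let $T\subset\R$ be countable, with splitting number $s<\infty$. For any Borel sets $A_t\subset W$,
$$
\mu\Big(\bigcup_{t\in T}A_t\Big)\le32\,(1+s)\,\PP(w_t\in A_t\mbox{ for some }t\in T)\,.
$$
\end{theorem}

\begin{proof}
We may assume that $T$ is finite and, after shrinking the sets without changing their union, that the $A_t$ are disjoint. For $T',T''\subset T$ put
$$
m(T')=\sum_{t\in T'}\mu(A_t)\,,\qquad
B(T',T'')=\sum_{t\in T',\,t'\in T''}\langle1_{A_t},P_{|t-t'|}1_{A_{t'}}\rangle\,,
$$
and $\kappa(T')=B(T',T')/m(T')$, with $0/0=0$. The variable $\sum_t1_{A_t}(w_t)$ has mean $m(T)$ and second moment $B(T,T)$. By the Cauchy--Schwarz inequality it suffices to prove that $\kappa(T)\le32(1+s)$.

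For any times $u(t)\ge0$, disjointness gives $\sum_{t\in T'}\langle1_{A_t},P_{u(t)}f\rangle\le m(T')^{1/2}\|f^*\|_2$. Hence, by Theorem \ref{rota} and duality,
\begin{equation}
\label{dual}
\Big\|\sum_{t\in T'}P_{u(t)}1_{A_t}\Big\|_2\le2\,m(T')^{1/2}\,.
\end{equation}

{\em Cutting at a point.} Let $T',T''$ be disjoint and lie on opposite sides of a point $\tau$, in the wide sense. Then $P_{|t-t'|}=P_{|t-\tau|}P_{|t'-\tau|}$, and (\ref{dual}) gives
\begin{equation}
\label{cut}
B(T',T'')\le4\sqrt{m(T')m(T'')}\,,\qquad
\kappa(T'\cup T'')\le\max(\kappa(T'),\kappa(T''))+4\,.
\end{equation}

{\em Cutting along a geometric sequence.} Let $T'$ lie strictly on one side of $\tau$, and put $T_j=\{t\in T':2^j\le|t-\tau|<2^{j+1}\}$ for $j\in\mathbb Z$. We claim that
\begin{equation}
\label{lac}
\kappa(T')\le\max_j\kappa(T_j)+20\,.
\end{equation}
By translation and reflection take $\tau=0$ and $T'\subset(0,\infty)$. Write $m_j=m(T_j)$ and $g_j=\sum_{t\in T_j}P_t1_{A_t}\ge0$. For $i<j$ we have
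\begin{equation}
\label{cross}
B(T_i,T_j)\le\langle g_i,g_j\rangle+2^{3-(j-i)}\sqrt{m_im_j}\,.
\end{equation}
For $j=i+1$ this follows from (\ref{cut}). For $j\ge i+2$ let $l=2^j$, $r=2^{i+1}\le l/2$ and $f=\sum_{t\in T_j}P_{t-l}1_{A_t}$. By (\ref{spec}) and (\ref{dual}),
\begin{align*}
B(T_i,T_j)-\langle g_i,g_j\rangle&=\sum_{t\in T_i}\langle1_{A_t},(P_{l-t}-P_{l+t})f\rangle\\
&\le\sqrt{m_i}\int_{l-r}^{l+r}\|\calL P_uf\|_2\,du\le\frac{8r}{el}\sqrt{m_im_j}\,,
\end{align*}
which gives (\ref{cross}). Consequently
$$
\sum_{i\ne j}B(T_i,T_j)\le\Big\|\sum_jg_j\Big\|_2^2+16\,m(T')\le20\,m(T')\,,
$$
and (\ref{lac}) follows.

{\em Induction on the rank.} We show that $\kappa(T')\le1+32r$ whenever $T'\subset T$ is contained in a dyadic interval $I$ of rank $r$. If $r=0$, then $T'$ has at most one point. Let $r\ge1$. No two dyadic subintervals of $I$ of rank $r$ are disjoint, and each contains two points of the finite set $T$. So there is a smallest one; let $\tau$ be its midpoint. A dyadic subinterval of $I$ which does not have $\tau$ as an interior point cannot have rank $r$. Each set $\{t\in T':2^j\le\pm(t-\tau)<2^{j+1}\}$ is covered by at most two such intervals, of length $2^j$. By induction and (\ref{cut}), its $\kappa$ is at most $1+32(r-1)+4$. Apply (\ref{lac}) on each side of $\tau$, then (\ref{cut}) twice to join the two sides and $T'\cap\{\tau\}$. This adds $28$ and completes the induction.

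{\em Joining the unit intervals.} Let now $T_j=T\cap[j,j+1)$ and $m_j=m(T_j)$. For $i<j$,
$$
B(T_i,T_j)=\Big\langle\sum_{t\in T_i}P_{i+1-t}1_{A_t}\,,\,P_{j-i-1}\sum_{t\in T_j}P_{t-j}1_{A_t}\Big\rangle
\le m_im_j+4e^{-(j-i-1)}\sqrt{m_im_j}
$$
by (\ref{spec}) and (\ref{dual}). Since $m(T)\le1$, the sum over $i\ne j$ is at most $14\,m(T)$. Hence $\kappa(T)\le15+32s$.
\end{proof}

\begin{theorem}
\label{upper}
Assume that $s=s(\La)<\infty$. Then
$$
D_1(\La)\le32(1+s)\,,\qquad D_p(\La)\le\frac p{p-1}\big(32(1+s)\big)^{1/p}\quad(1<p<\infty).
$$
Moreover, for any signal, any $F\in L^1(\nu)$ and any monotone sequence $(\la_n)$ in $\La$, the sequence $\hat F(\la_n)$ converges almost surely.
\end{theorem}

\begin{proof}
Take $(w_t)$ independent of $x$ and let $Y_t=w_t+e^tx$. Choose Borel functions $f_t$ such that $\hat F(e^t)=f_t(U_{e^t})$. The family
$$
Y_{t'}-e^{t'-t}Y_t=w_{t'}-e^{t'-t}w_t\,,\qquad t'\le t\,,
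$$
is independent of $(x,w_t)$. Therefore $M_t=f_t(Y_t)=E[F(x)|Y_{t'},t'\le t]$ is a martingale. Apply Theorem \ref{comp}, for fixed $x$, to $A_t=\{w:|f_t(w+e^tx)|>r\}$, and integrate in $x$:
$$
\PP\Big(\sup_{\la\in\La}|\hat F(\la)|>r\Big)\le32(1+s)\,\PP\Big(\sup_{t\in\log\La}|M_t|>r\Big)\,.
$$
Doob's inequalities now give the two bounds.

By the bound on $D_1$, it suffices to prove the convergence for bounded $F$. We may suppose that $t_n=\log\la_n$ is strictly monotone, with limit $\tau\in[-\infty,\infty]$. The forward or backward martingale $M_{t_n}$ converges almost surely to a bounded variable $M$. Fix $x$ outside a null set. By the Markov property,
$$
E[M|w_{t_1},\dots,w_{t_n}]=g_n(w_{t_n})\,,\qquad g_n=P_{|t_k-t_n|}g_k\quad(k>n),
$$
with uniformly bounded $g_n$. If $\tau$ is infinite, (\ref{spec}) shows that the $g_n$ are all equal to one constant. If $\tau$ is finite, a weak limit point $g$ of $(g_k)$ satisfies $g_n=P_{|\tau-t_n|}g$, and Theorem \ref{rota} applies. In both cases $g_n$ converges $\mu$-almost surely.

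By L\'evy's theorem $M_{t_n}-g_n(w_{t_n})\to0$ almost surely. Apply Theorem \ref{comp} to the sets $\{w:|f_{t_n}(w+\la_nx)-g_n(w)|>\eps\}$, $n\ge n_0$, and let $n_0\to\infty$. We get $f_{t_n}(w+\la_nx)-g_n(w)\to0$ $\mu$-almost surely, and we conclude by Fubini's theorem.
\end{proof}

\section{\bf Construction of the signals}
\label{S-Con}

\noindent
We look for two laws of the signal whose likelihood ratio, observed under the first law, is large at some $\la\in\La$ with probability close to one. Its mean at each fixed $\la$ is one, so this could not happen for a martingale.

\subsection{Auxiliary channels}
An {\em auxiliary channel} consists of a finite set $\calM$ of messages, finitely many functions $x_i:\calM\to\R$ with integer exponents $k_i\ge1$, and finitely many maps $S_j$ on $\calM$ with thresholds $\tau_j>0$. When the message is $m$, one observes
$$
O_\la=\Big(\big(G_i+\la^{k_i}x_i(m)\big)_i\,,\ \big(S_j(m)\big)_{j:\,\tau_j<\la}\Big)\,.
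$$
The $G_i$ are independent standard Gaussian variables, independent of $m$, and they do not depend on $\la$. We say that $S_j$ is {\em announced} at $\tau_j$.

Given two laws $\pi_0,\pi_1$ on $\calM$, the {\em likelihood ratio} $R_\la$ is the density of $O_\la$ under $\pi_1$ divided by its density under $\pi_0$, evaluated at $O_\la$ with $m$ drawn from $\pi_0$. A {\em linear channel} is the case where $\calM$ is a finite subset of some $\R^d$ and $O_\la=G+\la m$.

\begin{lemma}
\label{simul}
Let $\La$ be finite and contain no threshold. If an auxiliary channel with two laws satisfies $\PP(\max_{\la\in\La}R_\la>K)>b$, then so does some linear channel with two laws.
\end{lemma}

\begin{proof}
Fix a true message $m$ with $\pi_0(m)>0$. Let $\ell_\la(m')$ be the density of the observation under the message $m'$ divided by its density under $m$, evaluated at $O_\la$. Then
$$
R_\la=\frac{\sum_{m'}\pi_1(m')\ell_\la(m')}{\sum_{m'}\pi_0(m')\ell_\la(m')}\,,
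$$
and the denominator is at least $\pi_0(m)$. Since the inequalities in the statement are strict, it suffices to approximate in law, for each $m$, the finite array $(\ell_\la(m'))_{\la,m'}$. This array is a product of independent factors, one for each component of the observation, so we can treat the components separately.

First consider a map $S$ announced at $\tau$. We may take it integer valued. Replace it by the coordinate $G'+(\la/\tau)^kS(m)$, with a new Gaussian variable $G'$. The corresponding factor is $\exp(uG'-u^2/2)$, where $u=(\la/\tau)^k(S(m')-S(m))$. As $k\to\infty$ it tends to $1$ if $\la<\tau$, and to $1_{\{S(m')=S(m)\}}$ if $\la>\tau$. This removes the announcements.

Next consider a coordinate $G+\la^kx(m)$. Its factor is
\begin{equation}
\label{target}
\exp\Big(\la^k(x(m')-x(m))\,G-\tfrac12\la^{2k}(x(m')-x(m))^2\Big)\,.
\end{equation}
Let $\chi=(1+\max|x|)^{-1}$ and define probabilities on $\{0,\dots,k\}$ by
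$$
p_*(l)=2^{-k}\binom kl\,,\qquad p_m(l)=p_*(l)\big(1+\chi\,x(m)(-1)^{k-l}\big)\,.
$$
Replace the coordinate by the $n$ coordinates $Y_j=G_j+\la\eps\xi_j$, where the $G_j$ are new Gaussian variables, the $\xi_j$ are i.i.d. with law $p_m$, and $\eps>0$ is defined by $\chi2^{-k}\eps^k\sqrt{k!}=n^{-1/2}$. Put $e_y(u)=\exp(uy-u^2/2)$. The density of $Y_j$ under $p_m$, relative to its density under $p_*$, is $1+n^{-1/2}x(m)\psi_{n,\la}$, where
$$
\psi_{n,\la}(y)=\frac{\sum_l\binom kl(-1)^{k-l}e_y(\la\eps l)}{\eps^k\sqrt{k!}\,\sum_lp_*(l)e_y(\la\eps l)}\,.
$$
The numerator is a $k$-th difference. It equals $(\la\eps)^k\He_k(y-u)e_y(u)$ for some $u\in[0,k\la\eps]$, where $\He_k$ is the monic Hermite polynomial. Hence $\psi_{n,\la}\to\la^k\He_k/\sqrt{k!}$ locally uniformly as $n\to\infty$, with an exponential bound in $|y|$ independent of $n$. In particular $\psi_{n,\la}(Y_1)-\la^k\He_k(G_1)/\sqrt{k!}\to0$ in every $L^p$, $p<\infty$.

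Under $p_*$ the variable $\psi_{n,\la}(Y_j)$ is centered. So under $p_m$ its mean is $n^{-1/2}x(m)(\la^{2k}+o(1))$. With $Z_n=(nk!)^{-1/2}\sum_j\He_k(G_j)$ we obtain, in probability,
$$
\frac1{\sqrt n}\sum_j\psi_{n,\la}(Y_j)-\la^kZ_n\to\la^{2k}x(m)\,,\qquad
\frac1n\sum_j\psi_{n,\la}(Y_j)^2\to\la^{2k}\,,
$$
and $n^{-1/2}\max_j|\psi_{n,\la}(Y_j)|\to0$. By Taylor's formula, the logarithm of the likelihood of $m'$ relative to $p_*$ is therefore
$$
x(m')\big(\la^kZ_n+\la^{2k}x(m)\big)-\tfrac12\la^{2k}x(m')^2+o(1)
$$
in probability. The variable $Z_n$ does not depend on $\la$ or $m'$, and it is asymptotically standard Gaussian. Subtracting the value at $m'=m$ gives (\ref{target}) in the limit, jointly in $(\la,m')$.

The new input, formed by all the numbers $\eps\xi_j$, takes finitely many values. Its laws under $\pi_0$ and $\pi_1$ are the required ones.
\end{proof}

\subsection{Two complementary decoding problems}
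At a low ratio, the support of a sparse signal is easier to detect when the noise on it is large, since this noise looks like energy of the signal. At a high ratio, the values of the signal on a known support are easier to decode when the same noise is small. The next lemma makes this opposition precise.

Let $0<\theta\le1/2$. Let $J,\xi,G$ be independent, where $J$ is a Bernoulli variable of mean $\theta^2$, $|\xi|\le1$, and $G$ is standard Gaussian. For $a>0$ put
$$
Y_a=G+aJ\xi\,,\qquad \ell_a(y)=E\,e^{a\xi y-a^2\xi^2/2}\,,\qquad \zeta=\frac{J(G^2-1)}{\sqrt2\,\theta}\,.
$$
Thus $E[\zeta|J]=0$, $E\zeta^2=1$ and $E|\zeta|^3\le C/\theta$. Define
\begin{align*}
\iota^0_a&=J\log\ell_a(Y_a)-\log\big(1-\theta^2+\theta^2\ell_a(Y_a)\big)\,,\\
\iota^1_a&=J\big(a\xi Y_a-a^2\xi^2/2-\log\ell_a(Y_a)\big)\,.
\end{align*}
The first is the logarithm of the posterior to prior ratio of the true value of $J$, given $\calY^0_a=\sigma(Y_a)$. The second is the same quantity for $\xi$, given $\calY^1_a=\sigma(Y_a,J)$. Differentiation of the exponents gives
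\begin{equation}
\label{lip}
|\partial_a\iota^i_a|\le2|G|+6a\,,\qquad i=0,1.
\end{equation}
Finally set
$$
a_0=\theta^2,\qquad a_1=\theta^{-2},\qquad \sigma_0=\sqrt2\,\theta^5/6,\qquad \sigma_1=\theta/\sqrt2\,,
$$
and $b^0=E[\iota^0_{a_0}]$, $b^1=E[\iota^1_{a_1}|J]$. These last two are mutual informations, hence nonnegative.

\begin{lemma}
\label{letter}
For each $\theta$ one can choose $\xi$ with finitely many values such that, for $i=0,1$ and $a_i/2\le a\le2a_i$,
$$
\big\|\iota^i_{a_i}-b^i-(-1)^i\sigma_i\zeta\big\|_2\le C\theta\sigma_i\,,\qquad
\big\|E[\zeta|\calY^i_a]\big\|_2\le C\theta\,.
$$
\end{lemma}

\begin{proof}
Suppose first that $\xi$ is uniform on $[-1,1]$. For $a\le1$ we have $\ell_a(y)\ge e^{-|y|-1}$ and $\ell_a(y)=1+\frac{a^2}6(y^2-1)+O(a^3e^{C|y|})$. Hence
$$
\iota^0_a=\frac{a^2}6(J-\theta^2)(G^2-1)+O(a^3e^{C|G|})\,.
$$
So $\|\iota^0_{a_0}-\sigma_0\zeta\|_2\le C\theta^6$, and centering does not increase this norm. Moreover $\PP(J=1|Y_a)\le2\theta^2e^{|Y_a|}$ and $|G^2-1|\le(|Y_a|+1)^2$. This gives the second bound for $i=0$.

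Let now $a\ge1$, let $\varphi$ be the Gaussian density, and put
$$
q_a(y)=\int_{y-a}^{y+a}\varphi(g)\,dg\,,\qquad r_a(y)=\int_{y-a}^{y+a}(g^2-1)\varphi(g)\,dg\,.
$$
Given $J=1$, the density of $Y_a$ is $q_a/(2a)$. Therefore
$$
\iota^1_a+\sigma_1\zeta=J\log\frac{2a}{\sqrt{2\pi e}}-J\log q_a(Y_a)\,,\qquad
E[\zeta|\calY^1_a]=\frac J{\sqrt2\,\theta}\,\frac{r_a(Y_a)}{q_a(Y_a)}\,.
$$
H\"older's inequality gives $|r_a|\le Cq_a^{3/4}$ and, applied on the complement of the interval, $r_a^2\le2(1-q_a)$. Thus both $r_a^2/q_a$ and $q_a\log^2q_a$ are at most $C\min(\sqrt{q_a},1-q_a)$. This is at most $C\exp(-(|y|-a)^2/4)$, whose integral is bounded uniformly in $a$. It follows that
$$
\|J\log q_a(Y_a)\|_2^2\le C\theta^2/a\,,\qquad \|E[\zeta|\calY^1_a]\|_2^2\le C/a\,.
$$
After centering conditionally on $J$, these give the bounds for $i=1$.

Finally fix $\theta$ and round $\xi$ to a finite grid of $[-1,1]$. As the mesh tends to zero, the explicit expressions of $\iota^i_a$ and $E[\zeta|\calY^i_a]$ converge in $L^2$, uniformly in $a\le2a_1$, by dominated convergence. So the bounds hold for a fine grid, with doubled constants.
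\end{proof}

\begin{proposition}
\label{switch}
There is an absolute constant $\alpha\ge1$ with the following property. For $0<\eps\le1/2$ there exist positive numbers $a_0,a_1$ with $A=\log(a_1/a_0)\ge1$, a finite set of messages with three laws $\pi,\pi^0,\pi^1$, functions $X\in\R^n$, $S_0$, $S_1$ of the message, and a function $\beta\in\{0,1\}$ of the message and of an independent standard Gaussian vector $G\in\R^n$, such that the following holds, the probabilities being computed under $\pi$.
\begin{enumerate}
\item $X$ has the same law under $\pi^0$ and $\pi$, and $(X,S_0)$ has the same law under $\pi^1$ and $\pi$.
\item $\PP(\beta=0)\ge\frac12-\eps$.
\item Let $\phi^0_a$ be the likelihood ratio of $\pi^0$ to $\pi$ for the observation $(G+aX,S_0)$. Let $\phi^1_a$ be that of $\pi^1$ to $\pi$ for $(G+aX,S_0,S_1)$. For $i=0,1$ and each $a$ with $|\log(a/a_i)|\le2A\eps^\alpha$,
$$
\PP\big(\beta=i,\ \phi^i_a<2(1-\eps)\big)\le\eps\,.
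$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta$ be small and take $n=\lceil\theta^{-12}\rceil$ independent copies of the model of Lemma \ref{letter}, indexed by $j$. Put
$$
X=(J_j\xi_j)_j\,,\qquad V^0=(J_j)_j\,,\qquad V^1=(\xi_j)_j\,,\qquad N_i=\Big\lceil\exp\sum_jb^i_j\Big\rceil\,.
$$
Here $N_0$ is a constant and $N_1$ is a function of $V^0$. The message consists of $V^0$, $V^1$ and two lists. Under $\pi$, list $i$ has length $N_i$ and contains $V^i$ at a uniformly chosen position. Its other entries, the {\em decoys}, are independent samples from the law of $V^i$. All these choices are made independently. The law $\pi^i$ is the same, except that all the entries of list $i$ are decoys. Let $S_0$ be list $0$, and let $S_1$ consist of $V^0$ and list $1$. Property (1) is clear.

Let $Z=n^{-1/2}\sum_j\zeta_j$ and $\beta=1_{\{Z\ge0\}}$. By Theorem \ref{BE},
\begin{equation}
\label{half}
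\PP(\beta=0)=\tfrac12+O(\theta^5)\,,\qquad \PP(|Z|\le2\sqrt\theta)\le C\sqrt\theta\,.
\end{equation}
Fix $i$ and $a$ with $|\log(a/a_i)|\le\theta^{16}$, and let $\calY$ be generated by the $n$ copies of $\calY^i_a$. For each possible value $v$ of $V^i$ define its weight
$$
e(v)=\frac{\PP(V^i=v|\calY)}{N_i\,\PP(V^i=v)}>0\,.
$$
Averaging over the position of the true entry gives
\begin{equation}
\label{list}
1/\phi^i_a=\sum_le(v_l)\,,
\end{equation}
where the $v_l$ are the entries of list $i$. For $i=1$ we have used that, given $V^0$, list $0$ is independent of everything else and has the same law under $\pi$ and $\pi^1$.

{\em The true entry.} Its weight is $e^\Sigma$, where $\Sigma=\sum_j\iota^i_{a,j}-\log N_i$. By (\ref{lip}), replacing $a$ by $a_i$ changes $\Sigma$ by at most $Cn\theta^{12}\le C$ in $L^1$. Also $|\log N_i-\sum_jb^i_j|\le\log2$. The errors in the first bound of Lemma \ref{letter} are centered and independent, and $\sigma_i\sqrt n\ge c/\theta$. Hence
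$$
E\Big|\frac{\Sigma}{\sigma_i\sqrt n}-(-1)^iZ\Big|\le C\theta\,.
$$
By (\ref{half}) and Markov's inequality, outside an event of probability $C\sqrt\theta$ the variable $\Sigma$ has the sign of $(-1)^iZ$, and $|\Sigma|\ge c\theta^{-1/2}\ge\log(1/\theta)$. Outside that event,
\begin{equation}
\label{gap}
e^\Sigma\le\theta\ \mbox{ if }\beta=i\,,\qquad e^\Sigma\ge1/\theta\ \mbox{ if }\beta\ne i\,.
\end{equation}
In particular $E\,e^{-|\Sigma|}\le C\sqrt\theta$.

{\em The variable $\beta$ is almost independent of $\calY$.} Let $q=\PP(\beta=i|\calY)$. For each $j$, sample a second copy $\zeta_j'$ of $\zeta_j$, conditionally independent given $\calY$. The pairs $(\zeta_j,\zeta_j')$ are i.i.d., with unit variances and covariance $\|E[\zeta|\calY^i_a]\|_2^2\le C\theta^2$. Now $Eq^2$ is the probability that their normalized sum lies in a quadrant. Theorem \ref{BE}, after a linear change of variables, gives $Eq^2=\frac14+O(\theta^2)$. With (\ref{half}) we get $E(q-\frac12)^2\le C\theta^2$. Then (\ref{gap}) implies
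\begin{equation}
\label{q}
E\big|\PP(\Sigma\le0|\calY)-\tfrac12\big|\le C\sqrt\theta\,.
\end{equation}

{\em The decoys.} They are independent given $\calY$, and for any function $\psi\ge0$,
$$
E\Big[\sum_{\rm decoys}\psi(e(v_l))\,\Big|\,\calY\Big]\le N_i\sum_v\PP(V^i=v)\psi(e(v))=E\big[e^{-\Sigma}\psi(e^\Sigma)\big|\calY\big]\,.
$$
Taking $\psi=1_{(1,\infty)}$, we see that some decoy has weight greater than one with probability at most $C\sqrt\theta$. Let $Q$ be the sum of those weights of decoys which are at most one. The same inequality gives
$$
E[Q|\calY]\le\PP(\Sigma\le0|\calY)\,,\qquad E\,{\rm Var}(Q|\calY)\le E\big[e^\Sigma1_{\{\Sigma\le0\}}\big]\le C\sqrt\theta\,.
$$
By (\ref{q}), $E(Q-\frac12)^+\le C\theta^{1/4}$. Combining this with (\ref{list}) and (\ref{gap}), we obtain
$$
\PP\big(\beta=i,\ 1/\phi^i_a>\tfrac12+\theta+\theta^{1/8}\big)\le C\theta^{1/8}\,.
$$
Choose $\theta=c\eps^8$ with $c$ small. Then (2) and the inequality in (3) hold. Since $A=4\log(1/\theta)$, we have $2A\eps^\alpha\le\theta^{16}$ for a sufficiently large absolute $\alpha$.
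\end{proof}

\subsection{Iteration on a tree}

\begin{definition}
An {\em $\eta$-separated tree of height $h$} is a family of reals $(t_\sigma,\sigma\in\{0,1\}^h)$, strictly increasing for the lexicographic order, with the following property. For a word $v$, let $T_v$ be the set of the $t_\sigma$ such that $\sigma$ begins with $v$, and let $d_v$ be its diameter. Then
$$
d_\emptyset\le\eta\,,\qquad \max(d_{v0},d_{v1})\le\eta\,d_v\quad\mbox{whenever }|v|<h\,.
$$
A set $\La$ is an {\em $h$-tree} if $\log\La$ is an $h^{-2\alpha}$-separated tree of height $h$.
\end{definition}

\noindent
Every open interval of $(0,\infty)$ contains $h$-trees for all $h$.

\begin{theorem}
\label{tree}
There is an absolute constant $h_0$ such that, for $h\ge h_0$ and any $h$-tree $\La$, some linear channel with two laws $\nu_0,\nu_1$ satisfies
$$
\PP\Big(\max_{\la\in\La}R_\la>\frac h5\Big)>1-\frac Ch\,.
$$
\end{theorem}

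\begin{proof}
By Lemma \ref{simul} it suffices to find an auxiliary channel. Let $\eps=h^{-2}$ and $\eta=\eps^\alpha$. To each word $v$ with $|v|<h$ attach an independent copy of the objects of Proposition \ref{switch}. In this copy one observes $G+a_v(\la)X$, where
$$
a_v(\la)=a_0\big(\la e^{-\min T_v}\big)^{k_v}\,,\qquad k_v=\lceil A/d_v\rceil\,.
$$
Since $A\le k_vd_v\le A+\eta$, the separation gives
\begin{equation}
\label{fit}
|\log(a_v(\la)/a_i)|\le2A\eta\qquad\mbox{if }\log\la\in T_{vi}\,.
\end{equation}
The map $S_i$ of this copy is announced at a threshold smaller than $\exp(\min T_{vi})$ and larger than all the preceding points of $\La$. Let $r^i_v(\la)$ be the likelihood ratio of $\pi^i$ to $\pi$ for the copy $v$. For $\la\in\La$, property (1) and the definitions give
\begin{equation}
\label{rv}
r^i_v(\la)=1\ \mbox{ if }\log\la<\min T_{vi}\,,\qquad
r^i_v(\la)=\phi^i_{a_v(\la)}\ \mbox{ if }\log\la\in T_{vi}\,.
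\end{equation}

Under $\pi_0$ all the copies have law $\pi$. Under $\pi_1$ we first choose $\sigma\in\{0,1\}^h$ uniformly. Writing $\sigma|j$ for its first $j$ letters, we then give the law $\pi^{\sigma_{j+1}}$ to the copy $\sigma|j$ for $0\le j<h$, and the law $\pi$ to all the others. Thus
\begin{equation}
\label{sum}
R_\la=2^{-h}\sum_\sigma\prod_{j=0}^{h-1}r^{\sigma_{j+1}}_{\sigma|j}(\la)\,.
\end{equation}

Under $\pi_0$ define a random leaf $\omega$ by $\omega_{j+1}=\beta_{\omega|j}$, and let $\la^*=\exp(t_\omega)$. The letters of $\omega$ are i.i.d. By property (2) and Chebyshev's inequality, at least $9h/20$ of them are zero, with probability at least $1-C/h$.

Fix $v$ and condition on all the other copies. They determine whether $\omega$ begins with $v$. They also determine the two leaves that $\omega$ would then reach for $\beta_v=0$ and for $\beta_v=1$. Hence, by (\ref{fit}), (\ref{rv}) and property (3),
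$$
\PP\big(\omega\mbox{ begins with }v,\ r_v^{\beta_v}(\la^*)<2(1-\eps)\big)\le2\eps\,\PP(\omega\mbox{ begins with }v)\,.
$$
Sum over $v$. With probability at least $1-2h\eps$, all the factors of the term $\sigma=\omega$ in (\ref{sum}) are at least $2(1-\eps)$ at $\la=\la^*$.

Suppose that both events occur, and let $\omega_{j+1}=0$. There are $2^{h-j-1}$ leaves which begin with $(\omega|j)1$. For each of them, at $\la^*$, the first $j$ factors in (\ref{sum}) are those of $\omega$, and the other factors equal one by (\ref{rv}). These leaves contribute at least $\frac12(1-\eps)^j$ to $R_{\la^*}$. Different values of $j$ give disjoint sets of leaves, so for large $h$
$$
R_{\la^*}\ge\frac12\,(1-h^{-2})^h\,\frac{9h}{20}>\frac h5\,.\qedhere
$$
\end{proof}

\section{\bf Applications to the maximal inequalities}
\label{S-Max}

\noindent
To use Theorem \ref{tree} for an arbitrary set of ratios, we must find a separated tree inside it.

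\begin{lemma}
\label{prune}
Let $h,q\ge1$ be integers. If the splitting number of $T$ is at least $(h+1)(q+3)$, then $T$ contains a $2^{-q}$-separated tree of height $h$.
\end{lemma}

\begin{proof}
All the intervals below are dyadic. We make two observations. First, an interval $K$ of rank at least $r+q$ contains one of rank at least $r$ and of length at most $2^{-q}|K|$. Second, an interval $J$ of rank at least $r+2$ contains four disjoint intervals of rank at least $r$. One of these, say $K$, shares no endpoint with $J$, so its distance to the complement of $J$ is at least $|K|$.

Let $I$ have rank at least $r+q+3$. Choose two disjoint subintervals of rank at least $r+q+2$, and apply to each the second observation and then the first. We get $I_0,I_1\subset I$, of rank at least $r$, with
$$
\max(|I_0|,|I_1|)\le2^{-q}\,{\rm dist}(I_0,I_1)\,.
$$
By the first observation we can start from an interval of length at most $2^{-q}$ and of rank at least $h(q+3)$. Repeat the splitting $h$ times and choose a point of $T$ in each of the final intervals.
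\end{proof}

\begin{theorem}
\label{lower}
Let $1\le p<\infty$. If $\La$ contains an $h$-tree, then $D_p(\La)\ge c\,h^{1/p}$. For any $\La$,
$$
D_p(\La)\ge c\left(\frac{1+s(\La)}{\log(2+s(\La))}\right)^{1/p}\,,
$$
where the right hand side is infinite if $s(\La)=\infty$. These bounds remain true if one allows only signals with finitely many values in $H$, and $0\le F\le1$.
\end{theorem}

\begin{proof}
Since $F=1$ gives $D_p\ge1$, we may suppose that $h$ and $s(\La)$ are large. Take the laws $\nu_0,\nu_1$ on $\R^d$ given by Theorem \ref{tree}. Identify $\R^d$ with the span of $e_1,\dots,e_d\in H$, where the $\dot e_i$ are the normalized indicators of disjoint intervals. For a signal in this span, the normalized increments of $U_\la$ over these intervals form the vector $G+\la x$, with $G_i=\delta e_i(w)$. The remaining part of $U_\la$ is independent of $(G,x)$.

Let $K=h/5$ and let $\Theta$ be a Bernoulli variable of mean $1/(1+K)$. Given $\Theta$, let $x$ have law $\nu_\Theta$, and put $F(x)=E[\Theta|x]$. Bayes' formula gives
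\begin{equation}
\label{bayes}
\hat F(\la)=E[\Theta|U_\la]=\frac{R_\la}{K+R_\la}\,,
\end{equation}
where the ratio of the densities is evaluated at $G+\la x$. Conditioning on $\Theta=0$, we find that $\sup_\La\hat F>1/2$ with probability at least $1/2$. On the other hand $E[F^p]\le E[F]\le5/h$. Hence $D_p(\La)\ge h^{1/p}/20$.

By Lemma \ref{prune}, with $q=\lceil2\alpha\log_2h\rceil$, the set $\La$ contains an $h$-tree as soon as $s(\La)\ge Ch\log h$. This gives the second bound.
\end{proof}

\begin{corollary}
Let $1\le p<\infty$ and let $I\subset(0,\infty)$ be a nonempty open interval. For $N\ge2$,
$$
\sup\{D_p(\La):\La\subset I,\ \#\La=N\}\asymp(\log N)^{1/p}\,,
$$
with constants depending only on $p$.
\end{corollary}

\begin{proof}
Use $s(\La)\le\log_2N$ in Theorem \ref{upper}. In Theorem \ref{lower}, use a set which contains an $h$-tree with $h=\lfloor\log_2N\rfloor$.
\end{proof}

\begin{remark}
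An $h$-tree has $s\le h$, so the order in $s$ of the bounds of Theorems \ref{comp} and \ref{upper} cannot be improved. For $N$ equally spaced ratios spanning $[1,2]$, with $N$ large, we obtain $c\log N/\log\log N\le D_1\le C\log N$. We have not determined the exact order for this particular set.
\end{remark}

\section{\bf Applications to the almost sure regularity}
\label{S-Reg}

\noindent
We now combine infinitely many of the preceding signals. Say that a signal has {\em almost bounded energy} if it is absolutely continuous and if, for each $1\le q<2$, the norm $\|\dot x\|_{L^q[0,1]}$ is bounded by a deterministic constant depending on $q$.

\begin{lemma}
\label{glue}
For $j\ge1$ let $\La_j$ be an $h_j$-tree, with $h_j\ge\max(h_0,4^j)$. There exist a signal of almost bounded energy and independent Bernoulli variables $\Theta_j$ of means $1/(1+2^j)$, jointly independent of $w$, such that $p_j(\la)=E[\Theta_j|U_\la]$ has a version continuous on $[0,\infty)$, and almost surely
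$$
\lim_{j\to\infty}\max_{\la\in\La_j}p_j(\la)=1\,.
$$
\end{lemma}

\begin{proof}
Construct independent pairs $(\Theta_j,x^j)$ as in the proof of Theorem \ref{lower}, using $\La_j$ and $K=2^j$. Place the support of $\dot x^j$ in an interval $I_j\subset(2^{-j},2^{1-j})$. The norm $|x^j|_H$ is bounded and does not depend on the choice of $I_j$, and
$$
\|\dot x^j\|_{L^q}\le|I_j|^{1/q-1/2}\,|x^j|_H\,.
$$
Choose $I_j$ so short that this is at most $2^{-j}$ for $q=2-1/j$. Then $x=\sum_jx^j$ has almost bounded energy.

The pairs formed by $\Theta_j$ and the increments of $U_\la$ on $[2^{-j},2^{1-j}]$ are independent. So $p_j$ is given by (\ref{bayes}), which is continuous in $\la$. By Theorem \ref{tree} and the Borel--Cantelli lemma, almost surely, for all large $j$, we have $\Theta_j=0$ and the $j$-th likelihood ratio exceeds $4^j/5$ somewhere on $\La_j$. The claim follows.
\end{proof}

\begin{theorem}
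The following properties of $\La$ are equivalent:
\begin{enumerate}
\item $s(\La)<\infty$.
\item $D_p(\La)<\infty$ for some, or for every, $1\le p<\infty$.
\item For any signal, any $F\in L^1(\nu)$ and any monotone sequence $(\la_n)$ in $\La$, the sequence $\hat F(\la_n)$ converges almost surely.
\item The same holds for the signals of almost bounded energy and $0\le F\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Theorems \ref{upper} and \ref{lower}, it remains to show that (4) fails if $s(\La)=\infty$. By Lemma \ref{prune}, for each $h$ the set $\log\La$ contains an $h^{-2\alpha}$-separated tree of height $h+1$. The diameters of these trees tend to zero, so a subsequence of them converges to some $\tau\in[-\infty,\infty]$. In each tree, one of the two halves lies strictly on one side of $\tau$, and its exponential is an $h$-tree. After a further extraction we obtain sets $\La_j\subset\La$ as in Lemma \ref{glue} which succeed each other monotonically. Their union is a monotone sequence $(\la_n)$.

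Take the signal of that lemma and $F(x)=E[\prod_j(1-\Theta_j)|x]$. Then $0\le\hat F(\la)\le1-p_j(\la)$ for all $j$, hence $\liminf_n\hat F(\la_n)=0$ almost surely. But $E[\hat F(\la_n)]=E[F]>0$ for all $n$. By dominated convergence the sequence cannot converge almost surely.
\end{proof}

\noindent
On a whole interval of ratios the almost sure continuity must therefore come from a hypothesis on the signal. In our model the boundedness assumed in \cite{U} can be weakened to a moment condition, but the exponent two in the definition of the energy cannot be lowered.

\begin{theorem}
\mbox{}
\begin{enumerate}
\item Assume that $x\in H$ almost surely and that $E[(1+|F(x)|)(1+|x|_H^2)]<\infty$. Then $\la\to\hat F(\la)$ has a modification which is continuous on $[0,\infty)$.
\item There exist a signal of almost bounded energy and $F\in\bigcap_{p<\infty}L^p(\nu)$ such that $\la\to\hat F(\la)$ is continuous in every $L^p$, $p<\infty$, while each of its modifications is almost surely unbounded on every open interval of $(0,\infty)$. For the same signal and another $F$, with $0\le F\le1$, there is no continuous modification on any such interval.
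\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose a version of $\delta z(w)$ measurable in $(z,w)$. For a finite measure $\nu'$ on $H$ with a finite second moment put
$$
L^{\nu'}_\la=\int_H\rho(\la\delta z)\,\nu'(dz)\,,\qquad
\Psi^{\nu'}(\la,r)=\int_H\rho(\la\delta z)(w)\,e^{\la r(z,x)_H}\,\nu'(dz)\,.
$$
For fixed $\la$ and $r$ we have $\Psi^{\nu'}(\la,r)=L^{\nu'}_\la(w+rx)$ almost surely. We may suppose that $F\ge0$. By Bayes' formula, $\Psi^{F\nu}(\la,\la)/\Psi^\nu(\la,\la)$ is a modification of $\hat F(\la)$, and its denominator is positive. So it suffices to show that $\la\to\Psi^{\nu'}(\la,\la)$ is almost surely finite and continuous on each interval $[0,b]$.

If $\nu'$ has bounded support this follows by dominated convergence, since $\int e^{b|\delta z|}\nu'(dz)$ has a finite expectation. In general let $\nu_n$ be the restriction of $\nu'$ to $\{|z|_H>n\}$, and let $L_n^*$ be the supremum of $L^{\nu_n}_\la$ over the rational $\la\in(0,b]$. The function $\Psi^{\nu_n}$ is lower semicontinuous, by Fatou's lemma, and convex in $r$. Hence almost surely
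\begin{equation}
\label{tail}
\sup_{0\le\la\le b}\Psi^{\nu_n}(\la,\la)\le L_n^*(w)+L_n^*(w+bx)\,.
\end{equation}
The density $\rho(b\delta z)$ has entropy $b^2|z|_H^2/2$, so $L_b^{\nu'}\in L\log L$ by Jensen's inequality. Moreover $L_b^{\nu'}\ge L_b^{\nu_n}\downarrow0$ and $L^{\nu_n}_\la=P_{\log(b/\la)}L^{\nu_n}_b$. Theorem \ref{rota}, applied to $KL_b^{\nu_n}$, gives $\limsup_nE[L_n^*]\le2/K$ for every $K>0$. Thus $L_n^*\downarrow0$ $\mu$-almost surely. By the Cameron--Martin theorem the right hand side of (\ref{tail}) tends to zero almost surely. So $\Psi^{\nu'}(\la,\la)$ is a uniform limit of continuous functions on $[0,b]$.

(2) Apply Lemma \ref{glue} to trees chosen so that every open interval with positive rational endpoints contains infinitely many of them. Let $F(x)=E[\sum_jj\Theta_j|x]$. Since $\sum_jj\|\Theta_j\|_p<\infty$ for $p<\infty$, the series
$$
\hat F(\la)=\sum_jj\,p_j(\la)
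$$
converges in $L^p$ uniformly in $\la$, and its sum is $L^p$-continuous. Any modification agrees almost surely with this sum on the countable set $\bigcup_j\La_j$, hence exceeds $j/2$ somewhere on $\La_j$ for all large $j$. It is therefore unbounded on every interval.

For the last assertion take $F(x)=E[\prod_j(1-\Theta_j)|x]$. As $0\le\hat F\le1-p_j$, any modification almost surely takes values arbitrarily close to zero on every interval. If it were continuous on some interval it would vanish there, which contradicts $E[\hat F(\la)]=E[F]>0$.
\end{proof}

\end{document}
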